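\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[breaklinks]{hyperref}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)},aysep={}}
\renewcommand{\bibsection}{\section*{References}}

\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\mainmatter

\title{Tight Bounds for Linear-Size Universal Discretization of Center-Based Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Universal Discretization}
\institute{}
\maketitle

\begin{abstract}
A $(1+\eps)$-collection for a finite set $X$ in a metric space is a set of candidate centers such that any point of the space can be replaced by a candidate, with its distance to each element of $X$ growing by a factor of at most $1+\eps$.
Shenmaier proved that $n$ points have a linear-size collection when the ambient space has fixed dimension.
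We find the optimal dependence on $\eps\in(0,1]$ in normed spaces, and show that linear size requires only that $X$ itself has bounded doubling dimension~$D$.
For any norm on $\R^d$, we deterministically construct a collection of size $2^{O(d)}\eps^{-d}n$.
In Euclidean space of arbitrary dimension, given $D$, a randomized algorithm constructs one of size $n\exp\big(O(D\eps^{-D/(D+2)})\big)$.
Both algorithms take almost linear (expected) time when $\eps$ and, respectively, $d$ or $D$ are fixed.
In an arbitrary metric space, there exists a collection of size $n\exp\big(2^{O(D)}\eps^{-D}\ln(2/\eps)\big)$.
For small $\eps$ and large $n$, all three bounds are optimal in the worst case, up to the factors $2^{O(d)}$ and $2^{O(D)}$ and the constant in the Euclidean exponent.
\keywords{Geometric optimization $\cdot$ Clustering $\cdot$ Approximate centers $\cdot$ Doubling dimension $\cdot$ Lower bounds}
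\end{abstract}

\section{Introduction}
Let $X$ be a finite set in a metric space $(\M,dist)$.
A set $C\subseteq\M$ is a \emph{$(1+\eps)$-approximate centers collection}, or a \emph{$(1+\eps)$-collection}, for $X$ if each $p\in\M$ has a substitute $q\in C$ with
$$dist(x,q)\le(1+\eps)\,dist(x,p)\quad\text{for all }x\in X.$$
This paper is about how small such a set can be.
The question comes from the following general problem.\medskip

\noindent\textbf{Geometric Center-Based problem.}
For a finite set $X\subseteq\M$ and a non-negative objective $f$, choose centers $c_1,\dots,c_k\in\M$ so that $f(X;c_1,\dots,c_k)$ is minimum.\medskip

Suppose that $f$ grows by a factor of at most $\mu(1+\eps)$ whenever no point-to-center distance grows by a factor of more than $1+\eps$.
This is true of $k$-Means, $k$-Median and $k$-Center, also in the presence of outliers, capacities or individual connection costs.
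Then restricting the centers to a $(1+\eps)$-collection loses a factor of at most $\mu(1+\eps)$.
One collection thus discretizes all these problems at once, and its cardinality is the number of candidates that a discrete algorithm has to consider.\medskip

\noindent\textbf{Related work.}
Collections were introduced by \citet{Shen2019,Shen2020}.
For fixed $\eps$ and $n$ points in high-dimensional Euclidean space, he showed that the worst-case size lies between $n^{\Omega(1/\eps)}$ and $n^{O(\ln(2/\eps)/\eps)}$.
Our starting point is the paper \citep{Shen2021}, which obtains three linear bounds:
$(2/\eps)^{O(d)}n$ for any norm on $\R^d$, by a randomized algorithm;
$2^{O(d)}\eps^{-2d}\ln(2/\eps)\,n$ for the Euclidean norm, by a deterministic one;
and $(2/\eps)^{O(dim)}n$ when the whole space $\M$ has doubling dimension $dim$.

Better bounds are implicit in the literature on approximate Voronoi diagrams, which begins with \citet{HP}.
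These diagrams are built from cells well separated from the input, and one suitable point per cell gives a collection.
In this way, the subdivisions of \citet{AMM} yield size $O(\eps^{-d}\ln(2/\eps)\,n)$ for fixed $d$, and the recent covers of \citet{AMVX} yield size $2^{O(dim)}\eps^{-dim}\ln(2/\eps)\,n$.
We take these as the best previous bounds.
Smaller Voronoi diagrams exist, but they only have to identify an approximately nearest input point.

All these linear bounds depend on the dimension of the ambient space.
The case of low-dimensional input with high-dimensional centers has been studied for particular objectives: \citet{DHPSY} give approximation schemes for $k$-Median and Facility Location with a given finite set of candidates.
We know of no earlier linear bound for collections in this case.\medskip

\noindent\textbf{Our contributions.}
Let $|X|=n\ge2$, let $\eps\in(0,1]$, and let $D$ be the doubling dimension of the set $X$ alone, so that $2^D$ is an integer.
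All the constants hidden in asymptotic notation are absolute.

\emph{Normed spaces} (Theorems~\ref{t1} and~\ref{t2}).
For any norm on $\R^d$, a deterministic algorithm finds a $(1+\eps)$-collection of size
$$2^{O(d)}\eps^{-d}n$$
in time $2^{O(d)}(n\ln n+\eps^{-d}n)$.
For every norm and every $n\ge9^d$, this size is optimal in the worst case up to a factor of $2^{O(d)}$.

\emph{Euclidean space of any dimension} (Theorems~\ref{t3} and~\ref{t4}).
There is a $(1+\eps)$-collection of size
$$n\exp\big(O(D\,\eps^{-D/(D+2)})\big),$$
whatever the ambient dimension $d$ is.
For fixed $\eps$ and fixed known $D$, it is computed in expected time $O(dn\ln n)$.
If $\eps$ is below an absolute constant, $n\ge64^D/\eps$, and $d$ is unrestricted, then the exponent is optimal up to an absolute constant factor, simultaneously in $D$ and $\eps$.

\emph{Arbitrary metric spaces} (Theorems~\ref{t5} and~\ref{t6}).
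With no assumption on $\M$, there exists a $(1+\eps)$-collection of size
$$n\exp\big(2^{O(D)}\eps^{-D}\ln(2/\eps)\big).$$
For $\eps\le1/32$ and $n\ge\eps^{-2D}$, the exponent is optimal in the worst case up to a factor of $2^{O(D)}$.

The first two upper bounds use the fact that the definition is one-sided: distances are allowed to decrease.
Before rounding a center, we move it so that it gets closer to the nearby input points and only slightly farther from the others.
The gain pays for a coarser rounding, and we avoid paying separately for $\ln(1/\eps)$ distance scales.
In arbitrary metric spaces, the lower bound shows that each of these scales does contribute.

\section{Basic definitions and properties}
We write $|xy|$ for $dist(x,y)$ and $B(x,R)$ for the closed ball of radius $R$ about $x$.
Throughout, $X\subseteq\M$ has $n\ge2$ points and $\eps\in(0,1]$.
Running times refer to the real RAM with floors, logarithms and powers.

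\begin{definition}
A point $q$ is an \emph{$\alpha$-approximation} of $p$ with respect to a set $Y$ if $|yq|\le\alpha|yp|$ for all $y\in Y$.
An \emph{$\alpha$-collection} for $Y$ is a subset of $\M$ containing such an approximation of every $p\in\M$.
\end{definition}

\begin{definition}
The \emph{doubling dimension of $X$} is the least $D$ such that each ball of the metric space $(X,dist)$ is covered by at most $2^D$ balls of that space whose radii are half as large.
\end{definition}

In the upper bounds, $D\ge1$ may be any number not less than this dimension.
Call a set \emph{$\delta$-separated} if its pairwise distances are at least $\delta$.
Halving the radius $\lfloor\log_2(4R/\delta)\rfloor$ times gives the usual packing bound: if $x\in X$, $\delta\le4R$, and $S\subseteq X\cap B(x,R)$ is $\delta$-separated, then
\begin{equation}\label{pack}
|S|\le(4R/\delta)^D.
\end{equation}

The first lemma is a form of the lens argument of \citet{Shen2021}.

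\begin{lemma}\label{lens}
Let $x$ be a point of a finite set $Y$ nearest to $p$, and let $r=|xp|$.
If $x$ is not a $(1+\eps)$-approximation of $p$ with respect to $Y$, then $r<|xy|<2r/\eps$ for some $y\in Y$.
\end{lemma}

\begin{proof}
Take $y$ with $|xy|>(1+\eps)|py|\ge r$.
Since $|xy|\le r+|py|$, we have $|py|<r/\eps$, and hence $|xy|<r+r/\eps\le2r/\eps$.
\qed
\end{proof}

To locate the relevant scales of $X$, we use an approximate greedy permutation.

\begin{fact}[\citealp{CSS}]\label{greedy}
A deterministic algorithm with $2^{O(D)}n\ln n$ operations and distance evaluations finds an ordering $x_1,\dots,x_n$ of $X$, with its insertion distances $\rho_j=\min_{i<j}|x_ix_j|$, such that for each $j\ge2$ all points of $X$ are within $(1+1/n)\rho_j$ of $\{x_1,\dots,x_{j-1}\}$.
\end{fact}

Fix this ordering and put $r_1=\infty$ and $r_j=\min\{\rho_2,\dots,\rho_j\}$ for $j\ge2$.
The sequence $r_j$ is non-increasing, all points of $X$ are within $2r_j$ of $\{x_1,\dots,x_{j-1}\}$, and
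\begin{equation}\label{sep}
|x_ix_j|\ge r_j\quad\text{for }i<j.
\end{equation}
Consequently, for each $\rho>0$, the prefix $N(\rho)=\{x_j:r_j\ge\rho\}$ is $\rho$-separated and all points of $X$ are within $2\rho$ of it.

\begin{lemma}\label{pair}
If $x,y\in X$ and $R=|xy|>0$, then there is an index $i\ge2$ with $R/8\le r_i\le3R/2$ and $|xx_i|\le5R/4$.
\end{lemma}

\begin{proof}
Choose $u,v\in N(R/8)$ with $|xu|,|yv|\le R/4$.
They are distinct, both are within $5R/4$ of $x$, and $|uv|\le3R/2$.
Let $x_i$ be the later of the two in the ordering, and apply~\eqref{sep}.
\qed
\end{proof}

\section{Optimal-size $(1+\eps)$-collections in a normed space}
In this section, $\M=\R^d$ with an arbitrary norm $\|\cdot\|$.
As is customary, the norm is given by an oracle together with Euclidean balls inside and around its unit ball, and we suppress factors polynomial in the length of this description.

\subsection{One covering per input point}
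Our collection uses a single covering of a fixed ball, copied once for each input point at the scale $r_i$ of that point.

\begin{lemma}\label{shift}
Suppose that the balls of radius $\eps/9$ centered at the points of a set $G$ cover $B(0,26)$.
Then $X\cup\bigcup_{i=2}^n(x_i+r_iG)$ is a $(1+\eps)$-collection for~$X$.
\end{lemma}

\begin{proof}
Let $p\in\R^d$, let $x\in X$ be nearest to $p$, and let $r=\|x-p\|$.
Call $y\in X$ \emph{near} if $\|y-x\|\le r/2$, and \emph{far} otherwise.
Since $\|y-p\|\ge r$, every near point satisfies
\begin{equation}\label{near}
\|y-x\|\le\|y-p\|-r/2.
\end{equation}
In particular, $x$ approximates $p$ if there are no far points.
Otherwise, let $R>r/2$ be the least distance from $x$ to a far point, and put $h=\eps R/3$.
Every far point satisfies $\|y-p\|\ge\max\{r,R-r\}\ge R/2$, that is,
\begin{equation}\label{far}
3h/2\le\eps\|y-p\|.
\end{equation}
If $r<h$, then \eqref{near} and \eqref{far} show that $x$ is again a $(1+\eps)$-approximation of~$p$.

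Let $r\ge h$, and move $p$ by the distance $h$ towards $x$, to the point $p'=(1-h/r)p+(h/r)x$.
Convexity of the norm and \eqref{near} give $\|y-p'\|\le\|y-p\|-h/2$ for all near $y$.
Apply Lemma~\ref{pair} to $x$ and a far point at distance $R$ from it.
For the resulting index,
$$\|p'-x_i\|\le r+5R/4\le13R/4\le26r_i.$$
Hence some $q\in x_i+r_iG$ satisfies $\|q-p'\|\le\eps r_i/9\le h/2$.
For near $y$, we obtain $\|y-q\|\le\|y-p\|$.
For far $y$, we obtain $\|y-q\|\le\|y-p\|+3h/2\le(1+\eps)\|y-p\|$.
\qed
\end{proof}

As in \citep{Shen2021}, the covering is supplied by a known algorithm.

\begin{fact}[\citealp{DV,Dadush}]\label{cover}
For a convex body $A$ and a centrally symmetric convex body $B$ in $\R^d$, let $M$ be the least number of translates of $B$ that cover $A$.
A covering by $2^{O(d)}M$ translates can be found deterministically in time $2^{O(d)}M$.
\end{fact}

\begin{theorem}\label{t1}
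For any norm on $\R^d$ and any $\eps\in(0,1]$, every $n$-point set has a $(1+\eps)$-collection of size $2^{O(d)}\eps^{-d}n$.
A deterministic algorithm finds it in time $2^{O(d)}(n\ln n+\eps^{-d}n)$.
\end{theorem}

\begin{proof}
By comparing volumes, a $\delta$-separated subset of a ball of radius $R$ has at most $(1+2R/\delta)^d$ points.
Taking maximal such subsets, we see that $X$ has doubling dimension $O(d)$ and that $B(0,26)$ is covered by $(469/\eps)^d$ balls of radius $\eps/9$.
Compute the numbers $r_i$ by Fact~\ref{greedy} and the set $G$ by Fact~\ref{cover}, and output the set of Lemma~\ref{shift}.
\qed
\end{proof}

\subsection{A lower bound for every norm}

\begin{theorem}\label{t2}
For any norm on $\R^d$, any $\eps\in(0,1]$, and any $n\ge9^d$, there is an $n$-point set whose $(1+\eps)$-collections all have size at least $\frac12(162\,\eps)^{-d}n$.
\end{theorem}

\begin{proof}
Let $S$ be a maximal $\frac14$-separated subset of the unit sphere, so $|S|\le9^d$.
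Let $\|p\|\le1/8$, and let $q\ne p$ be a $(1+\eps)$-approximation of $p$ with respect to $S$.
Put $u=(q-p)/\|q-p\|$, choose $x\in S$ with $\|x+u\|\le1/4$, and choose a linear functional $\psi$ of norm one with $\psi(p-x)=\|p-x\|$.
Since $\|p-x\|\ge7/8$ and $\|(p-x)-u\|\le3/8$, we have $\psi(u)\ge1/2$.
Therefore,
$$(1+\eps)\|p-x\|\ge\psi(q-x)\ge\|p-x\|+\|q-p\|/2,$$
which gives $\|q-p\|\le9\eps/4$.

Form $X$ from $\lfloor n/9^d\rfloor$ translates $z+S$ with disjoint balls $B(z,1)$, adding arbitrary points to reach cardinality $n$.
The balls of radius $9\eps/4$ about the points of a $(1+\eps)$-collection cover all the balls $B(z,1/8)$.
By volume, their number is at least $\lfloor n/9^d\rfloor(18\eps)^{-d}\ge\frac12(162\,\eps)^{-d}n$.
\qed
\end{proof}

\section{Reduction to local subsets}
From now on, only the set $X$ is assumed to be low-dimensional, so we can no longer cover balls of $\M$.
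We first reduce the problem, in any metric space, to the small sets
$$X_i=N(\eps^2r_i/6)\cap B(x_i,42r_i/\eps),\qquad i=2,\dots,n.$$
By \eqref{pack}, we have $|X_i|\le(1008/\eps^3)^D$.
The non-zero distances in $X_i$ belong to an interval $[\ell,\Delta\ell]$, where $\ell=\eps^2r_i/6$ and $\Delta=504/\eps^3$.
The principle that a local net controls all the distances from an outside point also underlies the proxy sets of \citet{DHPSY}.
Here, $n-1$ nets serve the entire space.

\begin{lemma}\label{local}
If $C_i$ is a $(1+\eps)$-collection for $X_i$, $i=2,\dots,n$, then $X\cup\bigcup_iC_i$ is a $(1+4\eps)$-collection for~$X$.
\end{lemma}

\begin{proof}
Let $p\in\M$, let $x\in X$ be nearest to $p$, and let $r=|xp|$.
We may assume that $x$ is not a $(1+\eps)$-approximation of $p$.
Lemmas \ref{lens} and~\ref{pair} then give an index $i$ with
$$r/8\le r_i\le3r/\eps,\qquad|px_i|\le18r_i.$$
Let $q\in C_i$ be a $(1+\eps)$-approximation of $p$ with respect to $X_i$, and let $z\in X$.

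Suppose that $|zp|\le2r/\eps$.
There is $z'\in N(\eps^2r_i/6)$ with $|zz'|\le\eps^2r_i/3\le\eps r$.
It belongs to $X_i$, because $|z'x_i|\le\eps r+2r/\eps+18r_i\le42r_i/\eps$.
Using $r\le|zp|$, we get
$$|zq|\le\eps r+(1+\eps)(|zp|+\eps r)\le(1+4\eps)|zp|.$$
For $z=x$, this yields $|xq|\le5r$ and so $|pq|\le6r$.
Thus, in the remaining case $|zp|>2r/\eps$, we have $|zq|\le|zp|+6r\le(1+3\eps)|zp|$.
\qed
\end{proof}

The sets $X_i$ can be read off a well-separated pair decomposition.

\begin{fact}[\citealp{HM}]\label{wspd}
For $t\ge2$, one can compute a rooted tree with $O(n)$ nodes and leaf set $X$, and a list of $t^{O(D)}n$ pairs of its nodes, with the following properties.
The leaf sets $A,B$ of each pair have diameters at most $dist(A,B)/t$, and any two distinct points of $X$ lie on opposite sides of some pair.
The expected number of operations and distance evaluations is $2^{O(D)}n\ln n+t^{O(D)}n$.
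\end{fact}

\begin{lemma}\label{compute}
All the sets $X_i$ can be found with an expected number of $2^{O(D)}n\ln n+(2/\eps)^{O(D)}n$ operations and distance evaluations.
\end{lemma}

\begin{proof}
Use Fact~\ref{wspd} with $t=253/\eps^3$.
If $x_j\in X_i$ and $j\ne i$, then $|x_ix_j|<t\min\{r_i,r_j\}$.
So a pair with $x_i\in A$ and $x_j\in B$ has both diameters less than $\min\{r_i,r_j\}$.
By \eqref{sep}, the points $x_i$ and $x_j$ are the earliest elements of $A$ and $B$.
It therefore suffices to find the earliest leaf below each node, in one pass through the tree, and to test these two leaves for each listed pair.
\qed
\end{proof}

\section{Linear-size $(1+\eps)$-collections in Euclidean space of any dimension}
In this section, $\M$ is Euclidean space $\R^d$, and $E(\eps)=D\eps^{-D/(D+2)}$.
Since $E(\eps)\ge D\eps^{-1/3}$, any factor $(2/\eps)^{O(D)}$ is absorbed by $\exp(O(E(\eps)))$.\medskip

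\noindent\textbf{Idea of the construction.}
We replace a center by a barycenter of input points, gaining an additive reserve $\eps R^2$ in all the squared distances at a certain scale $R$.
An inversion at this scale turns the remaining relative errors into uniform additive ones.
We then round the barycenter to an integer combination of few vectors, keeping all its inner products with the inverted points almost unchanged.

\subsection{Moving a center to a barycenter}

\begin{lemma}\label{bary}
For any finite non-empty $Y\subset\R^d$ and any $p\in\R^d$, there are weights $\lambda_x\ge0$, $x\in Y$, of sum one such that $b=\sum\lambda_xx$ and $R^2=\sum\lambda_x\|x-p\|^2$ satisfy
$$\|x-b\|^2\le(1+\eps)\|x-p\|^2-\eps R^2\quad\text{for all }x\in Y.$$
\end{lemma}

\begin{proof}
Put the origin at $p$, and choose the weights to minimize $\|b\|^2+\eps R^2$.
The derivative towards the vertex $x$ of the simplex of weights is non-negative:
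$$2\langle b,x-b\rangle+\eps(\|x\|^2-R^2)\ge0.$$
Now use the identity $\|x-b\|^2=\|x\|^2-2\langle b,x-b\rangle-\|b\|^2$.
\qed
\end{proof}

Put $\omega(x)=1+\|x\|^2$ and $\varphi(x)=x/\omega(x)$.
Inversions are known to preserve packing exponents \citep{Luuk}.
We need the following explicit version.

\begin{lemma}\label{invert}
If $0\in Y\subseteq X$, then $T=\varphi(Y)$ has the following property:
\begin{itemize}
\item[$(*)$] $0\in T\subseteq B(0,1)$, and for each $\delta\in(0,1]$ all $\delta$-separated subsets of $T$ have at most $(24/\delta)^D$ points.
\end{itemize}
\end{lemma}

\begin{proof}
The vector $\varphi(x)$ consists of the first $d$ coordinates of the image of $(x,1)$ under the inversion $v\mapsto v/\|v\|^2$.
Hence
$$\|\varphi(x)\|\le\frac1{\sqrt{\omega(x)}},\qquad\|\varphi(x)-\varphi(y)\|\le\frac{\|x-y\|}{\sqrt{\omega(x)\omega(y)}}.$$
Take one preimage of each point of a $\delta$-separated subset of $T$.
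At most one of them has $\sqrt{\omega(x)}>2/\delta$.
For an integer $l\ge0$ with $2^l\le2/\delta$, those with $2^l\le\sqrt{\omega(x)}<2^{l+1}$ lie in $B(0,2^{l+1})$ and are $4^l\delta$-separated.
By \eqref{pack}, the total number is at most
$1+\sum_{l\ge0}(8\cdot2^{-l}/\delta)^D\le(24/\delta)^D$.
\qed
\end{proof}

\subsection{Discretizing a convex hull}
For fixed $D$, the convex hull of a set with property $(*)$ is covered by $\exp(O(\delta^{-2D/(D+2)}))$ balls of radius $\delta$, with a constant depending on $D$ \citep{BP,CKP}.
Such a covering by itself controls inner products only to within $\delta$, whereas we need accuracy $\delta^2$ at the same cost.
The proof below uses chaining and Maurey's random rounding \citep{Pisier}, which are standard tools for these covering bounds.
The stronger accuracy comes from an $\ell_1$-penalty, through an integer analogue of the optimality conditions of the Lasso.

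\begin{lemma}\label{hull}
Let a finite set $T\subset\R^d$ have property $(*)$, and let $\theta\in(0,1]$.
There is a set $Q$ of size $\exp(O(E(\theta)))$ which, for every $b\in\conv T$, contains a point $q$ with
$$\|b-q\|^2\le35\,\theta\qquad\text{and}\qquad|\langle b-q,t\rangle|\le18\,\theta\quad\text{for all }t\in T.$$
It can be listed in time $d\,|T|^{O(1)}\exp(O(E(\theta)))$.
\end{lemma}

\begin{proof}
\emph{The set $Q$.}
Let $T_0=\{0\}$, and let $T_j$ be a maximal $2^{-j}$-separated subset of $T$ for $j=1,\dots,L$, where $L$ is the first positive index with $T_L=T$.
To each $u\in T_j$, $j\ge1$, assign an \emph{atom of level $j$}: the vector $a=u-u'$, where $u'$ is a point of $T_{j-1}$ nearest to $u$.
Atoms coming from different pairs $(j,u)$ are treated as different.
An atom of level $j$ has norm at most $2^{1-j}$, and every $t\in T$ is a sum of $L$ atoms, one of each level.

Put $s=\theta^{-D/(D+2)}$, and define a real number $J$ by $24\cdot2^J=\theta^{-1/(D+2)}$.
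By $(*)$, there are at most $s\,2^{D(j-J)}$ atoms of level $j$.
Define weights, steps and penalties by
$$w_j=2^{-|j-J|/2},\qquad\eta_j=\theta w_j4^j,\qquad\gamma_j=\theta w_j\eta_j.$$
Note that $\sum_jw_j\le2/(1-2^{-1/2})<7$.
For an atom $a$ of level $j$, write $\eta_a=\eta_j$ and $\gamma_a=\gamma_j$.
Then
\begin{equation}\label{steps}
\eta_a\|a\|^2\le4\theta w_j,\qquad\gamma_a/\eta_a=\theta w_j.
\end{equation}
For an integer vector $z=(z_a)$ indexed by the atoms, let
$$q(z)=\sum_az_a\eta_aa,\qquad P(z)=\sum_a\gamma_a|z_a|.$$
We take $\mathcal Z=\{z:P(z)\le35\theta\}$ and $Q=\{q(z):z\in\mathcal Z\}$.\smallskip

\emph{Approximation.}
Given $b\in\conv T$, minimize
$$F(z)=\|b-q(z)\|^2+P(z)$$
over all integer vectors $z$.
The minimum exists because all the penalties are positive.
We can write $b=\sum_a\mu_aa$, where $\mu_a\ge0$ and the coefficients of each level sum to one.
Round the numbers $\mu_a/\eta_a$ independently to adjacent non-negative integers $Z_a$, preserving their expectations.
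The variance of $Z_a$ is at most $\mu_a/\eta_a$, so \eqref{steps} gives
$$\mathbb EF(Z)\le\sum_a\mu_a\big(\eta_a\|a\|^2+\gamma_a/\eta_a\big)\le5\theta\sum_jw_j\le35\theta.$$
Thus a minimizer $z$ belongs to $\mathcal Z$, and its error $e=b-q(z)$ has $\|e\|^2\le35\theta$.

Changing one coordinate $z_a$ by $\pm1$ cannot decrease $F$.
Therefore $2\eta_a|\langle e,a\rangle|\le\eta_a^2\|a\|^2+\gamma_a$.
By \eqref{steps}, this means that $|\langle e,a\rangle|\le\frac52\theta w_j$ for every atom of level $j$.
Summing over the atoms that make up $t\in T$, we get $|\langle e,t\rangle|\le18\theta$.\smallskip

\emph{Counting.}
Since $\theta4^J=1/(576s)$, we have $\gamma_j=\theta g_j/(576s)$, where
$$g_j=2^{j-J}\ \text{ for }j\ge J,\qquad g_j=8^{j-J}\ \text{ for }j<J.$$
So $\mathcal Z$ is defined by $\sum_ag_a|z_a|\le Ks$, where $K=35\cdot576$ and $g_a=g_j$ at level $j$.
From $\sum_{k\in\mathbb Z}\exp(-\tau|k|)=1+2/(\exp(\tau)-1)$, we obtain
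$$|\mathcal Z|\le\sum_z\exp\Big(2D\Big(Ks-\sum_ag_a|z_a|\Big)\Big)=\exp(2DKs)\prod_a\Big(1+\frac2{\exp(2Dg_a)-1}\Big).$$
Consider the logarithm of the product.
A level $j=J+u$ with $u\ge0$ contributes at most
$$s\,2^{Du}\cdot3\exp(-2D2^u)\le3s\exp(-2^u).$$
A level $j=J-u$ with $u>0$ contributes at most
$$s\,2^{-Du}\ln(1+8^u)\le s\,2^{-u}(1+3u).$$
In each case the values of $u$ are spaced one apart, so the contributions sum to $O(s)$.
Hence $\ln|\mathcal Z|=O(Ds)=O(E(\theta))$.

Finally, a vector of $\mathcal Z$ vanishes at all levels with $g_j>Ks$.
So only the first $O(\ln(2/\theta))$ sets $T_j$ have to be built, which is done greedily.
A partial assignment that respects the bound on $P$ extends by zeros to an element of $\mathcal Z$.
Backtracking therefore lists $Q$ in the stated time.
\qed
\end{proof}

\subsection{Constructing the collection}

\begin{lemma}\label{euclocal}
Each set $Y=X_i$ has a $(1+\eps)$-collection of size $\exp(O(E(\eps)))$, which can be computed from $Y$ in time $d\exp(O(E(\eps)))$.
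\end{lemma}

\begin{proof}
Recall that the non-zero distances in $Y$ lie in $[\ell,\Delta\ell]$.
Put $\theta=\eps/12000$.
For each $o\in Y$ and each integer power of two $\rho\in[\eps\ell/2,2\Delta\ell]$, let $Q_{o,\rho}$ be the set given by Lemma~\ref{hull} for $T=\varphi((Y-o)/\rho)$.
Property $(*)$ holds by Lemma~\ref{invert}, since translation and scaling preserve the doubling dimension.
Output
$$C=Y\cup\bigcup_{o,\rho}\,(o+5\rho\,Q_{o,\rho}).$$
There are $(2/\eps)^{O(D)}$ pairs $(o,\rho)$, and $E(\theta)\le12000E(\eps)$.
This gives the bounds on size and time.

Let $p\in\R^d$.
Projection onto $\conv Y$ increases no distance to a point of $Y$, so we may assume that $p\in\conv Y$.
Let $o\in Y$ be nearest to $p$.
If $o$ is not a $(1+\eps)$-approximation of $p$, then $\|o-p\|>\eps\ell/2$ by Lemma~\ref{lens}.
In that case, take $\lambda_x$, $b$ and $R$ from Lemma~\ref{bary}.
We have $\|o-p\|\le R\le\Delta\ell$, so one of the listed scales satisfies $R\le\rho<2R$.

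Translate and scale so that $o=0$ and $\rho=1$.
Then $\|p\|\le R$, $1/2<R\le1$, and $\|x\|^2\le2\|x-p\|^2+2R^2$ for all $x$.
It follows that
\begin{equation}\label{omega}
\sum_x\lambda_x\omega(x)\le5,\qquad\omega(x)\le6R^2+2\|x-p\|^2.
\end{equation}
Since $b=\sum\lambda_x\omega(x)\varphi(x)$ and $0\in T$, the first inequality shows that $b/5\in\conv T$.
By Lemma~\ref{hull}, there is $q\in5Q_{o,\rho}\subseteq C$ whose error $e=b-q$ satisfies
$$\|e\|^2\le875\,\theta,\qquad|\langle e,x\rangle|\le90\,\theta\,\omega(x)\quad\text{for all }x\in Y.$$
Averaging with the weights $\lambda_x$ gives $|\langle e,b\rangle|\le450\,\theta$.
For every $x\in Y$, using $\omega(x)\ge1$, then \eqref{omega}, and then Lemma~\ref{bary}, we obtain
\begin{align*}
\|x-q\|^2&=\|x-b\|^2+2\langle e,x-b\rangle+\|e\|^2\le\|x-b\|^2+2000\,\theta\,\omega(x)\\
&\le\|x-b\|^2+\eps R^2+\tfrac\eps3\|x-p\|^2\le\big(1+\tfrac43\eps\big)\|x-p\|^2.
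\end{align*}
So $q$ is a $(1+\eps)$-approximation of $p$ with respect to $Y$.
\qed
\end{proof}

Apply Lemmas \ref{local}, \ref{compute} and~\ref{euclocal} with $\eps/4$ in place of $\eps$.
As a distance is evaluated in time $O(d)$, we arrive at the following result.

\begin{theorem}\label{t3}
Let $X$ be a set of $n$ points of doubling dimension at most $D$, $D\ge1$, in Euclidean space $\R^d$.
For any $\eps\in(0,1]$, it has a $(1+\eps)$-collection of size
$$n\exp\big(O(D\,\eps^{-D/(D+2)})\big).$$
Given $D$, a randomized algorithm finds it in expected time
$$2^{O(D)}dn\ln n+dn\exp\big(O(D\,\eps^{-D/(D+2)})\big).$$
\end{theorem}

\subsection{A matching lower bound}\label{ultra}
Let $m=2^D\ge2$ be an integer and let $U=\{0,\dots,n-1\}$.
For $x\ne y$ in $U$, put $|xy|=2^h$, where $h\ge0$ is the highest position at which the base-$m$ expansions of $x$ and $y$ differ.
This is an ultrametric: $|xy|\le\max\{|ox|,|oy|\}$, with equality if $|ox|\ne|oy|$.
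A \emph{block of order $h$} is a class of elements of $U$ with the same value of $\lfloor x/m^h\rfloor$.
It is \emph{full} if it has $m^h$ elements.
A ball of radius less than one is a single point.
A ball with radius in $[2^h,2^{h+1})$ is a block of order $h+1$, and it splits into at most $m$ balls of half the radius.
So $U$ has doubling dimension at most $D$.

The space $U$ is isometric to a Euclidean set.
Indeed, assign pairwise orthogonal vectors to the blocks of all orders $h\le\log_mn$, with squared length $\frac12$ for $h=0$ and $\frac38\,4^h$ for $h\ge1$.
Map each point to the sum of the vectors of its blocks.
If $|xy|=2^h$, the squared distance between the images is $1+\frac34\sum_{l=1}^h4^l=4^h$.

\begin{theorem}\label{t4}
There are absolute constants $c,\eps_0>0$ with the following property.
If $2^D\ge2$ is an integer, $0<\eps\le\eps_0$, and $n\ge64^D/\eps$, then some Euclidean space contains an $n$-point set of doubling dimension at most $D$ whose $(1+\eps)$-collections all have size at least $n\exp\big(cD\,\eps^{-D/(D+2)}\big)$.
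\end{theorem}

\begin{proof}
Take the Euclidean copy of $U$.
Put $\sigma=\eps^{-D/(D+2)}$ and $s=\lfloor\sigma/25000\rfloor$.
Since $\sigma\ge\eps^{-1/3}$, a small $\eps_0$ makes $s$ larger than any prescribed absolute constant.
Choose the integer $H$ with
$$32\,\eps^{-1/(D+2)}\le2^H<64\,\eps^{-1/(D+2)}.$$
A full block of order $H$ has diameter $2^{H-1}$ and consists of $M=m^H$ points, where $32^D\sigma\le M<64^D\sigma\le n$.

In each such block, select $s$ disjoint groups of $g=32^D$ points, and consider the $g^s$ sets that take one point from each group.
For any one of these sets, at most $2^sg^{s/2}$ of them differ from it in fewer than $s/2$ groups.
So we can greedily select at least $(g/4)^{s/2}\ge2^{Ds}$ sets, any two of which differ in at least $s/2$ groups.
Doing this in all the full blocks gives a family of at least $\lfloor n/M\rfloor2^{Ds}$ sets of size $s$, in which $|S\triangle S'|\ge s$ for $S\ne S'$.

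Let $p_S$ be the centroid of $S$.
The coordinates along the vectors of order zero already give
$$\|p_S-p_{S'}\|^2\ge\frac{|S\triangle S'|}{2s^2}\ge\frac1{2s}.$$
On the other hand, a $(1+\eps)$-approximation $q$ of $p_S$ satisfies
$$\|q-p_S\|^2=\frac1s\sum_{x\in S}\big(\|x-q\|^2-\|x-p_S\|^2\big)\le3\eps\,4^{H-1}.$$
If $p_S$ and $p_{S'}$ had a common approximation, we would get
$$\|p_S-p_{S'}\|^2\le3\eps\,4^H<12288/\sigma<1/(2s),$$
a contradiction.
Hence every $(1+\eps)$-collection has at least $n\,2^{Ds}/(2\cdot64^D\sigma)$ points.
This is at least $n\,2^{Ds/2}$ when $\eps_0$ is small enough.
\qed
\end{proof}

\section{Linear-size $(1+\eps)$-collections in any metric space}
In a general space, all we use about a center is that the distance to it is a $1$-Lipschitz function on $X$.
We count these functions by the classical method of \citet{KT}.

\begin{theorem}\label{t5}
Let $X$ be a set of $n$ points of doubling dimension at most $D$, $D\ge1$, in an arbitrary metric space.
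For any $\eps\in(0,1]$, there exists a $(1+\eps)$-collection for $X$ of size $n\exp\big(2^{O(D)}\eps^{-D}\ln(2/\eps)\big)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{local}, after rescaling $\eps$, it is enough to find a $(1+\eps)$-collection of size $\exp(2^{O(D)}\eps^{-D}\ln(2/\eps))$ for each $Y=X_i$.
Let $H=\lceil\log_2(24/\eps)\rceil$.
For each $o\in Y$, each integer power of two $R\in[\ell,2\Delta\ell]$, and each $j=0,\dots,H$, fix a maximal $2^{-j}R$-separated subset $T(o,R,j)$ of $Y\cap B(o,R)$.

For every $p\in\M$, fix a nearest point $o\in Y$, and consider only those $p$ for which $o$ is not a $(1+\eps)$-approximation.
For them, $\eps\ell/2<|po|<\Delta\ell$ by Lemma~\ref{lens}.
The function $f_p(y)=|py|-|po|$ is $1$-Lipschitz and vanishes at $o$.
Give $p$ a \emph{label} consisting of $o$, the integer $\lfloor\log_{1+\eps/2}|po|\rfloor$, and the integers
$$\lfloor2^jf_p(u)/R\rfloor\quad\text{for all }R,\ j,\text{ and }u\in T(o,R,j).$$
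The first two entries take $(2/\eps)^{O(D)}$ values.
An entry with $j=0$ takes at most three values.
An entry with $j\ge1$ takes at most seven once those for $j-1$ are known, because $u$ is within $2^{1-j}R$ of $T(o,R,j-1)$.
By \eqref{pack}, the number of these entries is at most
$$O(\ln(2/\eps))\sum_{j=0}^H(4\cdot2^j)^D=2^{O(D)}\eps^{-D}\ln(2/\eps).$$
So $Y$, together with one point for each label that occurs, has the required size.

Suppose that $p$ and $q$ have the same label.
Then $|qo|\le(1+\eps/2)|po|$, and $|f_p-f_q|\le3\cdot2^{-H}R\le\eps R/8$ on $Y\cap B(o,R)$ for each listed $R$.
For $y\in Y\setminus\{o\}$, choose $R$ with $|oy|\le R<2|oy|$.
As $|oy|\le2|py|$, we get $f_q(y)\le f_p(y)+\eps|py|/2$, which also holds for $y=o$.
Hence
$$|qy|=f_q(y)+|qo|\le|py|+\tfrac\eps2|py|+\tfrac\eps2|po|\le(1+\eps)|py|$$
for all $y\in Y$, as required.
\qed
\end{proof}

Both the power of $\eps$ and the logarithm in this bound are necessary.

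\begin{theorem}\label{t6}
There is an absolute constant $c>0$ with the following property.
If $2^D\ge2$ is an integer, $0<\eps\le1/32$, and $n\ge\eps^{-2D}$, then some finite metric space contains an $n$-point set of doubling dimension at most $D$ whose $(1+\eps)$-collections all have size at least $n\exp\big(c\,(4\eps)^{-D}\ln(2/\eps)\big)$.
\end{theorem}

\begin{proof}
We add points to the ultrametric space $U$ of Sect.~\ref{ultra}.
Let $H=\lfloor\log_2\frac1{2\eps}\rfloor\ge4$ and $r=2^H$.
Then $m^{2H+1}=(2r^2)^D\le n$.
Choose a \emph{base} $o$ in each full block of order $2H+1$.
For $l=1,\dots,H$, the sphere $\Sigma_l=\{x\in U:|ox|=2^lr\}$ is a union of $(m-1)m^H$ blocks of order $l$, an even number.
Mark exactly half of these blocks in each of the $H$ spheres about $o$, and define a function on $U$ by
$$f(x)=\begin{cases}|ox|-2^l&\text{if $x$ lies in a marked block of $\Sigma_l$},\\ \max\{|ox|,r\}&\text{otherwise}.\end{cases}$$
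Let $\mathcal F$ be the set of these functions over all bases and markings.
We claim that
\begin{equation}\label{kat}
|f(x)-f(y)|\le|xy|\le f(x)+f(y)\quad\text{for all }x,y\in U.
\end{equation}
Since $f(x)\ge\max\{r,|ox|-r\}$ everywhere, we have $f(x)+f(y)\ge\max\{|ox|,|oy|\}\ge|xy|$.
For the first inequality, let $f(x)\ne f(y)$.
If $|ox|=|oy|$, then $x$ and $y$ lie in different blocks of order $l$ of some $\Sigma_l$, so $|xy|\ge2^l=|f(x)-f(y)|$.
If $|ox|>|oy|$, then $|ox|>r$ and $|xy|=|ox|\ge\max\{f(x),f(y)\}$.
This proves \eqref{kat}.

Identify each $y\in U$ with the function $x\mapsto|xy|$, and let $\M=U\cup\mathcal F$ with the supremum metric.
This standard embedding preserves the distances in $U$, and by \eqref{kat} the distance from $f$ to $y\in U$ equals $f(y)$.

Suppose that $q\ne f$ is a $(1+\eps)$-approximation of a function $f\in\mathcal F$ with base $o$.
Then $|qo|\le(1+\eps)r<2r$, so $q$ is not a function with another base.
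If $q\in U$, then $|qx|=|ox|$ on all the spheres $\Sigma_l$.
If $q$ is another function with base $o$, then some block is marked for $f$ but not for $q$.
In both cases there is $x\in U$ with $|qx|=|ox|$ and
$$f(x)=(1-1/r)|ox|\le(1-2\eps)|ox|,$$
which contradicts $|qx|\le(1+\eps)f(x)$.

So every $(1+\eps)$-collection contains $\mathcal F$.
Using $\binom{2k}k\ge2^k$ and $m^H\ge16D$, we get
$$|\mathcal F|\ge\frac n{2m^{2H+1}}\,2^{Hm^H/2}\ge n\,2^{Hm^H/4}.$$
It remains to note that $m^H\ge(4\eps)^{-D}$ and $H=\Omega(\ln(2/\eps))$.
\qed
\end{proof}

\section{Conclusion}
For fixed $\eps$, bounded doubling dimension of the input is enough for a linear-size $(1+\eps)$-collection, and the ambient space affects only the number of candidates per input point.
For fixed $d$ or $D$ (with $2^D$ an integer), small $\eps$ and large $n$, the worst-case value of this number is $\Theta(\eps^{-d})$ in every $d$-dimensional normed space, $\exp(\Theta(\eps^{-D/(D+2)}))$ in Euclidean spaces of unrestricted dimension, and $\exp(\Theta(\eps^{-D}\ln(1/\eps)))$ in arbitrary metric spaces.
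The lower bounds concern universal collections; a particular objective may admit fewer candidates.

\end{document}
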